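\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{stdassumption}{Standing Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Can the Cost of a Delay Attack Be Made Additive?\\
A Resilience Study of Jittered Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A navigation system that learns a Wardrop equilibrium from noisy travel times can be attacked by holding back each report for up to $d$ rounds. Pan, Li and Zhu bounded the resulting average loss in Beckmann potential over $T$ rounds by $\tilde{\mathcal O}(\sqrt{d^3/T})$. General theory gives $\sqrt{d/T}$, and this cannot be improved for Lipschitz convex objectives in high dimension. We show that congestion games escape this barrier. With probability $1-\delta$, a randomized variant of mirror descent has loss
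$\mathcal O\big(\sqrt{\ln(2/\delta)/T}+(d/T)\ln(2+T/d)\big)$,
which is optimal up to the last logarithm. The method plays only feasible flows and needs neither time stamps nor a bound on the slopes of the latencies. The network enters the guarantee only through the initial distance to equilibrium and through bounds on the size of the latencies. If the attacker may read the reports before deciding which to withhold, the delay term becomes $\tilde{\mathcal O}((d/T)^{2/3})$.
\end{abstract}

\section{Introduction}

An \textit{Intelligent Navigation System} (INS) recommends routes, measures the travel times that follow, and revises its recommendations. Its target is a \textit{Wardrop equilibrium}, a flow at which no driver has a faster route. The measurements travel over channels that can be jammed, so the system may have to act on information that is old and out of order.

Pan, Li and Zhu \cite{PLZ} modeled this threat by an attacker who postpones each report for up to $d$ rounds. Their main result (Theorem~1, Corollary~1 and Proposition~1 there) concerns \textit{Delayed Mirror Descent} (DMD). It states that, with high probability, the average gap in Beckmann potential over $T$ rounds is $\tilde{\mathcal O}(\sqrt{d^3/T})$. Methods for general convex objectives attain $\sqrt{d/T}$ \cite{QK,AGK}, and for such objectives a matching lower bound holds in high dimension \cite{WWSMS}. In all these bounds the delay multiplies the statistical error $T^{-1/2}$.

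We show that in traffic assignment the delay need only be added to it. Under the standing assumptions of \cite{PLZ}, our \textit{Jittered Mirror Descent} (JMD) satisfies, with probability $1-\delta$,
\begin{equation}\label{headline}
\frac1T\sum_{t=1}^T\big(\Phi(\mu^t)-\Phi^*\big)
=\mathcal O\bigg((\sigma+L)R\sqrt{\frac{\ln(2/\delta)}{T}}+HR\,\frac dT\ln\Big(2+\frac Td\Big)\bigg),
\end{equation}
with an absolute implied constant. Here $\sigma$ is the noise level, $L$ bounds the mean path latencies, and $R$ bounds the initial distance to equilibrium. Delays up to $\sqrt T/\ln T$ thus leave the order of the loss unchanged. The loss vanishes whenever $d=o(T)$, whereas \cite{PLZ} needs $d=o(T^{1/3})$. No algorithm improves the dependence on $d$, $T$ and $\delta$ by more than the logarithm in the second term.

The constant $H$ bounds the mean latencies while some drivers are being rerouted. It is finite under the standing assumptions and does not involve slopes. It is $\mathcal O(L)$ on networks of any size if the bound $L$ survives, up to a constant, a fixed percentage increase in demand. For arbitrary latencies, it exceeds $L$ by at most a logarithm of the number of paths, provided each edge serves a bounded number of origin--destination pairs.

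The proof uses the fact that the Beckmann potential is a sum of functions of one variable, one for each edge. JMD plays an average of its past iterates, perturbed by a random combination of its own past steps. The perturbed flow is always feasible. On each edge, the perturbation smooths the latency at the scale on which that edge's load has been moving, although the INS never observes individual edges. The errors caused by steep latencies then add up as a root sum of squares, and a mirror step can absorb such a sum. Our guarantee is for this modified algorithm, and we do not claim it for DMD.

\section{Related Work}

The model and the resilience criterion are from \cite{PLZ,PLZ0}. Quanrud and Khashabi \cite{QK} proved regret $\mathcal O(\sqrt{dT})$ for delayed gradient and mirror descent without time stamps. Attia, Gaash and Koren \cite{AGK} obtained expected error $\mathcal O((L\sqrt d+\sigma)R/\sqrt T)$ from time-stamped stochastic gradients, and extended it to quantiles of the delays. Woodworth et al.\ \cite[Sec.~4.3]{WWSMS} showed that $LR\sqrt{d/T}$ is unavoidable for Lipschitz convex functions on a high-dimensional ball. They reached $LR(d/T+T^{-1/2})$ with a proximal oracle, which an INS does not have.

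Additive delay terms are known when the gradient is Lipschitz \cite{AD,WWSMS,SK}. Slope bounds also underlie the results on accelerated routing \cite{VAM} and on routing with stale information \cite{FV,HH}. These guarantees deteriorate without limit as the latencies become steep, and the model of \cite{PLZ} places no bound on steepness.

Without smoothness, the closest work is on randomized smoothing. Applied to batches of $d$ rounds, the method of Duchi, Bartlett and Wainwright \cite{DBW} gives a delay term $n^{1/4}LRd/T$ in dimension $n$; see \cite{BJLLS} for other trade-offs between dimension and depth. Diakonikolas and Guzm\'an \cite{DG} replace the dimension by a measure of the complexity of the subdifferential near the optimum, which is small for a maximum of polynomially many linear functions. A sum of kinked edge costs can have exponentially many pieces, however, and isotropic perturbations leave the set of feasible flows. Nesterov's smoothing \cite{Nes05} requires the costs in explicit form.

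Several of our tools are borrowed. The update combines dual averaging \cite{Nes09} with the averaging scheme of accelerated methods \cite{Nes05,Lan}. Waiting out delays in blocks follows \cite{WWSMS,AGK}, and treating undelivered reports as a telescoping error follows the error-feedback view of \cite{SK}. Sampling a gradient at a random point of the latest step appears in \cite{CMO}. The square-root summation in Lemma~\ref{curv} is the one used for AdaGrad \cite{DHS}. To our knowledge, the smoothing along all past steps and the edgewise curvature bound it yields are new.

\section{Problem Formulation}

\noindent\textbf{Congestion Game with Random Latencies}
We use the model of \cite{PLZ}. A finite directed network has edge set $\mathcal E$ and a set $\mathcal W$ of origin--destination (OD) pairs. Pair $w$ has demand $m_w>0$ and path set $\mathcal P_w$. Let $\mathcal P=\bigcup_w\mathcal P_w$, and discard edges that lie on no path. The feasible flows form the set
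\[
\Delta=\Big\{\mu\in\R^{\mathcal P}_{\ge0}:\ \sum_{p\in\mathcal P_w}\mu_p=m_w\text{ for all }w\Big\}.
\]
With $\Lambda$ the $0/1$ edge--path incidence matrix, a flow $\mu$ produces edge loads $\Lambda\mu$ and path latencies $\ell(\mu,\omega)=\Lambda^\top l(\Lambda\mu,\omega)$, where $\omega$ is a random state. All norms are Euclidean. A random vector $Z$ is \textit{$\varsigma$-subgaussian} if $\E\exp(\|Z\|^2/\varsigma^2)\le\ee$. By convexity, these parameters add under sums, whatever the dependence between the summands.

\begin{stdassumption}\label{a1}
Each $l_e(q,\omega)$ is nonnegative, measurable in $\omega$, and continuous and nondecreasing in $q$.
\end{stdassumption}

\begin{stdassumption}\label{a2}
For every $\mu\in\Delta$, the vector $\ell(\mu,\omega)-\E\ell(\mu,\omega)$ is $\sigma$-subgaussian and $\|\E\ell(\mu,\omega)\|\le L$.
\end{stdassumption}

The paper \cite{PLZ} also assumes positive derivatives and $L\le\kappa\sigma$ for a constant $\kappa$. We need neither. Put $\bar l_e(q)=\E l_e(q,\omega)$. The mean Wardrop equilibria are the minimizers over $\Delta$ of the convex potential
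\[
\Phi(\mu)=\sum_{e\in\mathcal E}\int_0^{(\Lambda\mu)_e}\bar l_e(q)\,dq,
\qquad \nabla\Phi(\mu)=\Lambda^\top\bar l(\Lambda\mu)=\E\ell(\mu,\omega).
\]
We fix a minimizer $\mu^*$ and write $\Phi^*=\Phi(\mu^*)$.

\smallskip
\noindent\textbf{Attacks and Resilience}
In round $t$ the INS plays $\mu^t\in\Delta$. This generates the report $\ell^t=\ell(\mu^t,\omega^t)$, where $\omega^t$ is a fresh independent copy of $\omega$. The report arrives, without a time stamp, at the end of round $\min\{t+d_t-1,T\}$, where $1\le d_t\le d$.

An \textit{oblivious} attacker fixes the vector $(d_t)$ in advance. This is the attacker analyzed in \cite{PLZ}. An \textit{adaptive} attacker decides in each round which reports to release, after seeing everything that has happened so far, including the contents of the reports.

\begin{definition}[\cite{PLZ,PLZ0}]
Let $\bar\mu^T=\frac1T\sum_{t\le T}\mu^t$. An algorithm is \textit{$(\epsilon,\delta)$-resilient} if $\Phi(\bar\mu^T)-\Phi^*<\epsilon$ with probability at least $1-\delta$. The law of its flows is then an \textit{$(\epsilon,\delta)$-Wardrop Non-Equilibrium Solution} (WANES).
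\end{definition}

\noindent\textbf{Latency during Rerouting}
Let $\pi_{ew}(\mu)=m_w^{-1}\sum_{p\in\mathcal P_w}\Lambda_{ep}\mu_p\in[0,1]$ be the share of pair $w$ that uses edge $e$. Suppose a fraction $\gamma$ of the drivers in $\mu$ draw a second route from a flow $\nu$ and are counted on the union of their two routes. The loads become
\[
q^\gamma_e(\mu,\nu)=\sum_{w}m_w\Big[\pi_{ew}(\mu)+\gamma\,\pi_{ew}(\nu)\big(1-\pi_{ew}(\mu)\big)\Big].
\]

\begin{definition}\label{Hdef}
Let $L_\gamma=\sup_{\mu,\nu\in\Delta}\|\Lambda^\top\bar l(q^\gamma(\mu,\nu))\|$. A number $H>0$ is a \textit{rerouting bound} if $H\ge L_\gamma/\sqrt\gamma$ for some $\gamma\in(0,1]$.
\end{definition}

Since $q^\gamma(\mu,\nu)\ge\Lambda\mu$, we have $\|\nabla\Phi\|\le L_\gamma\le H$ on $\Delta$. The next lemma is proved in the Appendix. Its last part shows that Definition~\ref{Hdef} adds no assumption to the model.

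\begin{lemma}\label{Hlemma}
Each of the following is a rerouting bound, where $\gamma\in(0,1]$.
\begin{itemize}
\item[(a)] $L'/\sqrt\gamma$, if $\|\Lambda^\top\bar l(\Lambda\mu)\|\le L'$ for all $\mu\in(1+\gamma)\Delta$.
\item[(b)] $CL/\sqrt\gamma$, if $\bar l_e((1+\gamma)q)\le C\,\bar l_e(q)$ for all $e$ and $q$. For polynomials of degree at most $b$ with nonnegative coefficients, $b\ge1$, this gives $\ee\sqrt b\,L$.
\item[(c)] $14\,W^{3/2}\log_2(4|\mathcal P|)\,L$, in every game. Here $W$ is the largest number of OD pairs that have a path through one common edge.
\end{itemize}
\end{lemma}

None of these cases restricts slopes. For example, (b) gives $H=CL$ whenever congestion multiplies each free-flow time by at most $C$, however abruptly it sets in.

\section{Traffic Assignment with Jittered Averages}

\noindent\textbf{The Jittered Mirror Descent}
Let the mirror map $\Psi$ be continuous and $\sigma_\Psi$-strongly convex on $\Delta$, and differentiable at the initial flow $\mu^1$. Write $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$ and $\psi=D_\Psi(\cdot,\mu^1)/\sigma_\Psi$. As in \cite{PLZ}, the tuning uses the initial divergence: we take $R>0$ with $\psi(\mu^*)\le R^2/2$. Then $\mu^*$ lies in $\Delta_R=\{\mu\in\Delta:\|\mu-\mu^1\|\le R\}$.

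The algorithm maintains iterates $v_1=\mu^1,v_2,\ldots$ in $\Delta_R$. Define the weighted steps $h_i=(i+1)(v_{i+1}-v_i)$ and the totals $A_k=k(k+1)/2$. For independent variables $u_1,u_2,\ldots$, uniform on $[-\frac14,\frac14]$, set
\begin{equation}\label{jitter}
S_k=\sum_{i\le k}i\,v_i+\sum_{i<k}u_ih_i,\qquad
X_k=\frac{S_k}{A_k},\qquad
Y_k=\frac{S_k+(k+1)v_k}{A_{k+1}}.
\end{equation}
With $u_0=0$, the coefficient of $v_i$ in $S_k$ is
\begin{equation}\label{coef}
i(1+u_{i-1})-(i+1)u_i\quad\text{for }i<k,\qquad\quad k(1+u_{k-1})\quad\text{for }i=k.
\end{equation}
These coefficients are positive and sum to $A_k$. Hence $X_k$ and $Y_k$ lie in $\Delta_R$ for every $u$.

Time is divided into $K=\lceil T/B\rceil$ blocks of $B$ rounds, the last possibly shorter. After block $k<K$, the INS forms one of two estimates $\hat g_k$:
\begin{itemize}
\item the \textit{filtered} estimate, for $B=3d$, is the mean of the reports that arrive in the last $2d$ rounds of the block;
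\item the \textit{unfiltered} estimate, for $B\ge d$, is the sum of all reports that arrive in the block, divided by $B$.
\end{itemize}
Neither requires time stamps. For a parameter $\lambda>0$, the regularization weights are
\begin{equation}\label{beta}
\beta_k=(k+1)\big(30H+\lambda\sqrt k\big)/R .
\end{equation}
For use when no good value of $H$ is available, we also analyze
\begin{equation}\label{beta2}
\beta_k=(k+1)(2L+\lambda)\sqrt k/R .
\end{equation}

\begin{algorithm}[htbp]
\SetKwInOut{Input}{Input}
\Input{$v_1=\mu^1$, radius $R$, block length $B$, weights $(\beta_k)$.}
\For{$k=1,\ldots,K$}{
  \For{each round $t$ of block $k$}{
    draw fresh $u_1,\ldots,u_{k-1}$ and play $\mu^t=Y_k$\;
    collect the reports that arrive\;
  }
  \If{$k<K$}{
    form $\hat g_k$ and set
    $\displaystyle v_{k+1}=\argmin_{v\in\Delta_R}\ \sum_{i\le k}(i+1)\ip{\hat g_i}{v}+\beta_{k+1}\psi(v)$\;
  }
}
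\caption{Jittered Mirror Descent \texttt{(JMD)}}
\label{alg}
\end{algorithm}

\noindent\textbf{Curvature along the Trajectory}
From now on, $\E_u$ denotes integration over $u$ in \eqref{jitter} with the whole sequence $(v_i)$ held fixed. This $u$ is a variable of integration, separate from the draws the algorithm has made. Put
\[
g_k=\E_u\nabla\Phi(Y_k),\qquad
b_k=A_{k+1}\E_uD_\Phi(X_{k+1},Y_k),\qquad
Q_k=\sum_{i<k}\frac{\|h_i\|^2}{i+1}.
\]
The point $Y_k$ depends on $u$ only through $u_1,\ldots,u_{k-1}$, and
\begin{equation}\label{step}
A_{k+1}(X_{k+1}-Y_k)=(1+u_k)h_k .
\end{equation}
Convexity gives $D_\Phi(x,y)\le\ip{\nabla\Phi(x)-\nabla\Phi(y)}{x-y}$, so
\begin{equation}\label{crude}
b_k\le2\|h_k\|\sup_\Delta\|\nabla\Phi\| .
\end{equation}
Summing \eqref{crude} yields only $\sum_{i<k}b_i=\mathcal O(Lk\sqrt{Q_k})$, which leads to the rate $\sqrt{d/T}$. Our main lemma saves a factor $\sqrt k$.

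\begin{lemma}\label{curv}
For every sequence $v_1,v_2,\ldots$ in $\Delta$, every rerouting bound $H$ and every $k$,
\[
\sum_{i<k}b_i\le30H\sqrt{kQ_k}.
\]
\end{lemma}

\begin{proof}
Choose $\gamma$ with $L_\gamma\le H\sqrt\gamma$. Call a window $I=\{s,\ldots,s+r-1\}$ \textit{short} if $r=1$ or $r\le\gamma s/7$. We first prove that every short window satisfies
\begin{equation}\label{window}
\sum_{j\in I}b_j\le4L_\gamma\Big(\sum_{j\in I}\|h_j\|^2\Big)^{1/2}.
\end{equation}
For $r=1$ this follows from \eqref{crude}. Let $2\le r\le\gamma s/7$. We prove \eqref{window} conditionally on $u_1,\ldots,u_{s-1}$, which suffices because its right side does not depend on $u$.

\textit{Step 1: one load vector dominates the window.}
By \eqref{coef}, $Z=S_s-\frac{s+1}4v_s$ is a positive combination of $v_1,\ldots,v_s$. It is therefore a positive multiple of a flow $\mu\in\Delta$, and the conditioning fixes $\mu$. Let $\nu$ be the mean of $v_s,\ldots,v_{s+r}$.

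Take $j\in I$. Again by \eqref{coef}, both $S_{j+1}-Z$ and $S_j+(j+1)v_j-Z$ are combinations of $v_s,\ldots,v_{j+1}$ with coefficients in $[0,\frac94(j+1)]$. In particular, the coefficient of $v_s$ is $(s+1)(\frac14-u_s)$ or $\frac54(s+1)$. So each $x\in\{X_{j+1},Y_j\}$ has the form
\[
x=\mu+\sum_{i=s}^{s+r}c_i(v_i-\mu),\qquad 0\le c_i\le\frac{9}{2(j+2)}\le\frac{\gamma}{r+1},
\]
where the last inequality uses $\frac92(r+1)\le7r\le\gamma s$. Since $a-b\le a(1-b)$ for $a,b\in[0,1]$,
\[
\pi_{ew}(x)-\pi_{ew}(\mu)\le\sum_ic_i\,\pi_{ew}(v_i)\big(1-\pi_{ew}(\mu)\big)
\le\gamma\,\pi_{ew}(\nu)\big(1-\pi_{ew}(\mu)\big).
\]
Thus $\Lambda x\le\hat q:=q^\gamma(\mu,\nu)$ for all values of $u_s,u_{s+1},\ldots$. The vector $M=\bar l(\hat q)$ is nonnegative and satisfies $\|\Lambda^\top M\|\le L_\gamma$.

\textit{Step 2: a single edge.}
Fix $e$. Let $f$ agree with $\bar l_e$ on $[0,\hat q_e]$, and extend it by constants on both sides. Then $f$ is nondecreasing with values in $[0,M_e]$, so
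\begin{equation}\label{shift}
\int_\R|f(y+\tau)-f(y)|\,dy\le M_e|\tau|\qquad\text{for all }\tau\in\R .
\end{equation}
Put $a_j=(\Lambda h_j)_e$, $y_j=(\Lambda Y_j)_e$ and $V_j=(\sum_{i=s}^{j-1}a_i^2)^{1/2}$. By \eqref{step} and Step~1, the conditional contribution of $e$ to $b_j$ is
\[
b_{e,j}=A_{j+1}\,\E\int_0^{(1+u_j)a_j/A_{j+1}}\big(f(y_j+\tau)-f(y_j)\big)\,d\tau .
\]
Bounding the integrand gives $0\le b_{e,j}\le M_e|a_j|$.

For a second bound, suppose $V_j>0$. Up to a fixed shift, $A_{j+1}y_j$ equals $\sum_{i=s}^{j-1}u_ia_i$. Ball's theorem \cite{Ball} states that every hyperplane section of the unit cube has volume at most $\sqrt2$. Equivalently, if the $U_i$ are independent and uniform on $[-\frac12,\frac12]$ and $\alpha$ is a unit vector, then $\sum_i\alpha_iU_i$ has density at most $\sqrt2$. Hence $y_j$ has density at most $2\sqrt2A_{j+1}/V_j$. It is also independent of $u_j$. Using \eqref{shift} and $\E(1+u_j)^2=\frac{49}{48}$, we get
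\[
b_{e,j}\le A_{j+1}\cdot\frac{2\sqrt2A_{j+1}}{V_j}\cdot\frac{M_e}{2}\cdot\frac{49}{48}\cdot\frac{a_j^2}{A_{j+1}^2}
\le\frac32\,\frac{M_ea_j^2}{V_j}.
\]
Whether or not $V_j=0$, the two bounds give
\[
b_{e,j}(V_{j+1}+V_j)\le b_{e,j}(2V_j+|a_j|)\le4M_ea_j^2=4M_e(V_{j+1}^2-V_j^2).
\]
So $b_{e,j}\le4M_e(V_{j+1}-V_j)$; if $V_{j+1}=0$, both sides vanish. Summing over $j$,
\[
\sum_{j\in I}b_{e,j}\le4M_e\Big(\sum_{j\in I}(\Lambda h_j)_e^2\Big)^{1/2}.
\]

\textit{Step 3: summing over edges.}
Let $\eta_p=(\sum_{j\in I}h_{j,p}^2)^{1/2}$. The triangle inequality in $\R^I$ gives $(\sum_{j\in I}(\Lambda h_j)_e^2)^{1/2}\le(\Lambda\eta)_e$. Therefore
\[
\sum_e\sum_{j\in I}b_{e,j}\le4\ip{\Lambda^\top M}{\eta}\le4L_\gamma\|\eta\|,
\]
which is \eqref{window}.

\textit{Step 4: summing over windows.}
Let $s_1=1$, $r_n=\max\{1,\lfloor\gamma s_n/7\rfloor\}$ and $s_{n+1}=s_n+r_n$. Then $\gamma s_n/14\le r_n\le s_n$. The windows $I_n=\{s_n,\ldots,\min\{s_{n+1},k\}-1\}$ with $s_n<k$ are short and partition $\{1,\ldots,k-1\}$. Each $j\in I_n$ has $j+1\le2s_n$. Over these windows, $\sum_ns_n\le\frac{14}\gamma\sum_nr_n\le28k/\gamma$. By \eqref{window} and Cauchy--Schwarz,
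\[
\sum_{i<k}b_i\le4L_\gamma\sum_n\sqrt{2s_n}\Big(\sum_{j\in I_n}\frac{\|h_j\|^2}{j+1}\Big)^{1/2}
\le4L_\gamma\sqrt{\frac{56k}{\gamma}}\sqrt{Q_k}\le30H\sqrt{kQ_k}.\qedhere
\]
\end{proof}

\noindent\textbf{The Telescoping Inequality}
Let $\Gamma_k=\E_u\Phi(Y_k)-\Phi^*\ge0$ be the mean gap of the flows played in block $k$. The next bound holds on every sample path. In its application, $\xi_i$ is sampling noise and $\rho_i$ accounts for the reports that the attacker still holds after block $i$.

\begin{lemma}\label{tele}
Suppose $\hat g_i=g_i+\xi_i+\rho_{i-1}-\rho_i$ for $i<K$, with $\rho_0=0$, and let
\[
N_i=\ip{\xi_i}{\mu^*-v_i}+\frac{R\,\|\xi_i+\rho_{i-1}\|^2}{2\lambda\sqrt i}.
\]
With the weights \eqref{beta}, every $k\le K$ satisfies
\begin{equation}\label{teleeq}
A_{k+1}\Gamma_k\le(k+1)R\Big(32H+\frac{\lambda\sqrt k}2\Big)+\sum_{i<k}(i+1)N_i
+2R\Big(k\|\rho_{k-1}\|+\sum_{i<k}\|\rho_{i-1}\|\Big).
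\end{equation}
With the weights \eqref{beta2}, the same holds with $6L\sqrt k$ in place of $32H$.
\end{lemma}

\begin{proof}
Put $F_i=\E_u\Phi(X_i)-\Phi^*$ and $z_i=(i+1)(v_{i+1}-\mu^*)$. Apply the gradient inequality at $Y_i$ to $X_i$ with weight $A_i$, and to $\mu^*$ with weight $i+1$. This gives
\[
A_{i+1}\Phi(Y_i)\le A_i\Phi(X_i)+(i+1)\Phi^*+(i+1)\ip{\nabla\Phi(Y_i)}{v_i-\mu^*}.
\]
Since $u_i$ is centered and independent of $Y_i$, \eqref{step} gives
\[
A_{i+1}\E_u\Phi(X_{i+1})=A_{i+1}\E_u\Phi(Y_i)+\ip{g_i}{h_i}+b_i .
\]
Hence $A_{i+1}F_{i+1}-A_iF_i\le\ip{g_i}{z_i}+b_i$. We also have $A_1F_1\le HR$, and convexity gives $A_{k+1}\Gamma_k\le A_kF_k+(k+1)(\Phi(v_k)-\Phi^*)$. Thus
\begin{equation}\label{t1}
A_{k+1}\Gamma_k\le(2k+3)HR+\sum_{i<k}\ip{g_i}{z_i}+\sum_{i<k}b_i .
\end{equation}

The iterate $v_k$ minimizes the $\beta_k$-strongly convex function $J_k(v)=\sum_{i<k}(i+1)\ip{\hat g_i}{v}+\beta_k\psi(v)$ over $\Delta_R$. As $\psi\ge0$ and $\beta_{i+1}\ge\beta_i$,
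\[
J_{i+1}(v_{i+1})\ge J_i(v_i)+\frac{\beta_i}2\|v_{i+1}-v_i\|^2+(i+1)\ip{\hat g_i}{v_{i+1}}.
\]
Sum over $i<k$, and use $J_1(v_1)=0$ and $J_k(v_k)\le J_k(\mu^*)$:
\begin{equation}\label{t2}
\sum_{i<k}\ip{\hat g_i}{z_i}\le\frac{\beta_kR^2}2-\frac{15H}RQ_k-\sum_{i<k}\frac{\lambda\sqrt i\,\|h_i\|^2}{2R(i+1)} .
\end{equation}

Next, $z_i=(i+1)(v_i-\mu^*)+h_i$ and $z_i-z_{i-1}=h_i+v_i-\mu^*$. Summation by parts gives
\begin{equation}\label{t3}
\begin{aligned}
\sum_{i<k}\ip{g_i-\hat g_i}{z_i}
={}&\sum_{i<k}\Big[(i+1)\ip{\xi_i}{\mu^*-v_i}-\ip{\xi_i+\rho_{i-1}}{h_i}\Big]\\
&+\ip{\rho_{k-1}}{z_{k-1}}-\sum_{i<k}\ip{\rho_{i-1}}{v_i-\mu^*}.
\end{aligned}
\end{equation}
Since $\|v_i-\mu^*\|\le2R$, the second line is at most the last term of \eqref{teleeq}. By Young's inequality, the first line together with the last term of \eqref{t2} is at most $\sum_{i<k}(i+1)N_i$. By Lemma~\ref{curv},
\[
\sum_{i<k}b_i-\frac{15H}RQ_k\le30H\sqrt{kQ_k}-\frac{15H}RQ_k\le15HRk .
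\]
Insert these bounds into \eqref{t1}. The multiples of $HR$ add up to $(2k+3)+15(k+1)+15k\le32(k+1)$, which proves \eqref{teleeq}.

For the weights \eqref{beta2}, note that \eqref{t1} also holds with $L$ in place of $H$. In \eqref{t2}, the term $15HQ_k/R$ is replaced by $\sum_{i<k}L\sqrt i\,\|h_i\|^2/(R(i+1))$. By \eqref{crude} and Young's inequality, $\sum_{i<k}b_i$ exceeds this sum by at most $\sum_{i<k}LR(i+1)/\sqrt i\le2LRk^{3/2}$. The multiples of $LR$ add up to $(2k+3)+(k+1)\sqrt k+2k^{3/2}\le6(k+1)\sqrt k$.
\end{proof}

\section{Resilience Analysis}

\noindent\textbf{A High-Probability Bound}
Fix $\delta\in(0,1)$, and write $G=\sigma+2L$ and $\iota=\ln(10/\delta)$.

\begin{theorem}\label{main}
Let Standing Assumptions~\ref{a1} and~\ref{a2} hold, and let $H$ be a rerouting bound. Consider either of two cases.
\begin{itemize}
\item[(i)] The attacker is oblivious, JMD uses the filtered estimate with $B=3d$, and $\theta=0$.
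\item[(ii)] The attacker is adaptive, JMD uses the unfiltered estimate with any $B\ge d$, and $\theta=d/\sqrt B$.
\end{itemize}
Run JMD with the weights \eqref{beta} and $\lambda=(6+\theta)G\sqrt{\iota/B}$. For each $T$, with probability at least $1-\delta$,
\begin{equation}\label{maineq}
\frac1T\sum_{t=1}^T\big(\Phi(\mu^t)-\Phi^*\big)
\le26(6+\theta)GR\sqrt{\frac\iota T}+64HR\,\frac BT\ln\Big(2+\frac TB\Big).
\end{equation}
With the weights \eqref{beta2}, the same holds with the last term replaced by $34LR\sqrt{B/T}$.
\end{theorem}

The proof is in the Appendix. Lemma~\ref{tele} shows that, apart from noise, the gap in block $k$ is $\mathcal O(HR/k)$, and summing over blocks produces the second term. The noise is averaged over a constant fraction of all $T$ reports, so in case~(i) the block length cancels from the first term.

\smallskip
\noindent\textbf{The Resilience of JMD}
We now specialize the theorem to the two attackers.

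\begin{corollary}\label{cor}
Let $d\le T$. Against an oblivious attacker, the left side of \eqref{maineq} is, with probability at least $1-\delta$, at most
\[
\epsilon_{\rm obl}=156\,GR\sqrt{\frac\iota T}+192\,HR\,\frac dT\ln\Big(2+\frac Td\Big),
\]
and the algorithm does not need to know $T$. Against an adaptive attacker, the choice $B=\lceil d^{2/3}T^{1/3}\rceil$ gives instead
\[
\epsilon_{\rm ad}=156\,GR\sqrt{\frac\iota T}+R\Big(26\,G\sqrt\iota+128\,H\ln\Big(2+\frac Td\Big)\Big)\Big(\frac dT\Big)^{2/3}.
\]
\end{corollary}

\begin{proof}
The first bound is case~(i), whose parameters do not involve $T$. For the second, use case~(ii) with $B\ge d$, $\theta/\sqrt T\le(d/T)^{2/3}$ and $B/T\le2(d/T)^{2/3}$.
\end{proof}

\begin{prop}\label{wanes}
JMD is $(\epsilon,\delta)$-resilient, and so yields an $(\epsilon,\delta)$-WANES, for every $\epsilon>\epsilon_{\rm obl}$ against an oblivious attacker and for every $\epsilon>\epsilon_{\rm ad}$ against an adaptive one.
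\end{prop}

\begin{proof}
By Jensen's inequality, $\Phi(\bar\mu^T)-\Phi^*$ is at most the average gap bounded in Corollary~\ref{cor}.
\end{proof}

To compare with \cite{PLZ}, take $R^2=2D_\Psi(\mu^*,\mu^1)/\sigma_\Psi$ and $L\le\kappa\sigma$, so that $G\le(1+2\kappa)\sigma$. The bound there has order $d^{3/2}\sigma R\sqrt{\iota/T}$. In $\epsilon_{\rm obl}$ the factor $d^{3/2}$ has disappeared from this term. If $H$ is very large, the weights \eqref{beta2} still give order $\sigma R\sqrt{(d+\iota)/T}$. The better of our two tunings is therefore never worse than \cite{PLZ} by more than a constant factor.

\smallskip
\noindent\textbf{Limits on Resilience}
Both terms of $\epsilon_{\rm obl}$ are needed already on two parallel links. The proof is a standard two-point argument.

\begin{prop}\label{lower}
Let $d\le T$ and $\ee^{-T}\le5\delta<1$. There is a family of two-link games that satisfy all the assumptions of \cite{PLZ}, with $\sigma=R=1$ and $L=H=3$, and that has the following property. Any algorithm that is $(\epsilon,\delta)$-resilient on the whole family under the constant delay $d_t=d$, even with time stamps, has
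\[
\epsilon\ge\frac1{16}\max\bigg\{\frac dT,\ \sqrt{\frac{\ln(1/(5\delta))}{T}}\bigg\}.
\]
\end{prop}

\begin{proof}
Take unit demand. For $a\in(0,\frac14]$ and a sign $\pm$, let
\[
l_1(q)=1+\chi+aq/2,\qquad l_2(q)=3/2+aq/2,\qquad\chi\sim\mathrm{Bernoulli}(\tfrac12\pm a).
\]
The noise has norm at most $1$, and both mean latencies are below $2$ on $[0,1]$. The stated constants are therefore valid, with $\gamma=1$ and the Euclidean mirror map centered at the even split. If $x$ is the flow on the link with the larger mean free-flow time, the derivative of $\Phi$ in $x$ is $a+\frac a2(2x-1)\ge\frac a2$. So the gap is at least $ax/2$.

The first $d$ flows are chosen before any report arrives, so their law does not depend on the game. With probability at least $\frac12$, one fixed link carries total flow at least $d/2$ in these rounds. Make that link the slower one and take $a=\frac14$. Then $\Phi(\bar\mu^T)-\Phi^*\ge d/(16T)$ with probability at least $\frac12>\delta$.

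Now take $a=\frac14\sqrt{\ln(1/(5\delta))/T}$, and let $\Prob_\pm$ be the laws of the interaction under the two signs. The algorithm's behavior is a function of its own random draws and of $T$ copies of $\chi$. Hence
\[
\mathrm{KL}(\Prob_+\|\Prob_-)\le2aT\ln\frac{1+2a}{1-2a}\le16a^2T=\ln\frac1{5\delta}.
\]
The Bretagnolle--Huber inequality \cite[Thm.~14.2]{LS} states that $\Prob_+(E)+\Prob_-(E^c)\ge\frac12\exp(-\mathrm{KL}(\Prob_+\|\Prob_-))$ for every event $E$. With $E=\{\bar\mu^T_1\ge\frac12\}$, one of the two probabilities exceeds $\delta$. On the corresponding event the gap is at least $a/4$.
\end{proof}

\section{Conclusion}

In the model of \cite{PLZ}, the best attainable resilience has order $T^{-1/2}+d/T$, up to one logarithm in the delay term. The edge structure of the Beckmann potential takes the place of smoothness, and a learner can exploit it from path latencies alone by perturbing its flow along its own past steps.

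Three questions remain open. We do not know whether the logarithm in \eqref{headline} is necessary. We do not know whether $H$ can be replaced by $L$ in all games; when many OD pairs share an edge and the latencies are arbitrary, Lemma~\ref{Hlemma}(c) loses a power of $W$. Finally, against an adaptive attacker our delay term is $(d/T)^{2/3}$, while our lower bound is $d/T$.

\appendix

\begin{proof}[Proof of Theorem~\ref{main}]
If $B>T$, every flow equals $\mu^1$. The gap is then at most $\min\{L,H\}R$, and both claims hold. Assume $B\le T$, so that $BK\le2T$. Put $\varsigma=(6+\theta)G/\sqrt B$, so that $\lambda=\varsigma\sqrt\iota$.

Let $\mathcal F_t$ be generated by the attacker's private randomness and by the draws of the INS and the states $\omega$ in rounds $1,\ldots,t$. The vectors $v_1,\ldots,v_k$ and $g_k$ are $\mathcal F_{(k-1)B}$-measurable. For $t$ in block $k$, write
\[
\ell^t-g_k=\big(\ell^t-\nabla\Phi(\mu^t)\big)+\big(\nabla\Phi(\mu^t)-g_k\big).
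\]
Given $\mathcal F_{t-1}$, both summands have mean zero. The first is $\sigma$-subgaussian and the second has norm at most $2L$. So $\ell^t-g_k$ is a $G$-subgaussian martingale difference. Likewise, $\ell^t$ is $G$-subgaussian.

\textit{The estimate in case (i).}
A report that arrives in the last $2d$ rounds of a block was generated in that block. Every report generated in the middle $d$ rounds arrives in the last $2d$ rounds. Hence $\hat g_k$ averages $\ell^t$ over a set of at least $B/3$ rounds of block $k$. This set is deterministic because the attacker is oblivious. Take $\rho_k=0$ and $\xi_k=\hat g_k-g_k$. By Lemma~\ref{conc}(a) below, $\xi_k$ is centered and $6G/\sqrt B$-subgaussian given $\mathcal F_{(k-1)B}$.

\textit{The estimate in case (ii).}
Let $\xi_k$ be the mean of $\ell^t-g_k$ over all $B$ rounds of block $k$. It has the same two properties. Let $B\rho_k$ be the sum of the reports that have been generated but not delivered by the end of block $k$. The reports delivered during a block are those pending at its start or generated in it, less those pending at its end. So $\hat g_k=g_k+\xi_k+\rho_{k-1}-\rho_k$. Whatever the attacker does,
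\[
\|\rho_k\|\le\frac1B\sum_{t=kB-d+1}^{kB}\|\ell^t\|,
\]
so $\rho_k$ is subgaussian with parameter $dG/B=\theta G/\sqrt B$.

In both cases, $\xi_i$, $\rho_i$ and $\xi_i+\rho_{i-1}$ are $\varsigma$-subgaussian.

\textit{Summing over blocks.}
Divide \eqref{teleeq} by $A_{k+1}=(k+1)(k+2)/2$ and sum over $k\le K$. We have $\sum_{k>i}1/A_{k+1}\le2/(i+2)$, so the deterministic weights $c_i=(i+1)\sum_{k=i+1}^K1/A_{k+1}$ lie in $[0,2]$. The total coefficient of $\|\rho_i\|$ is at most $8R/(i+3)\le3R/\sqrt i$. Also $\sum_{k\le K}1/(k+2)\le\ln(2+T/B)$ and $\sum_{k\le K}k^{-1/2}\le2\sqrt K$. Therefore
\begin{equation}\label{summed}
\begin{aligned}
\sum_{k\le K}\Gamma_k\le{}&64HR\ln\Big(2+\frac TB\Big)+2R\lambda\sqrt K+\sum_{i<K}c_i\ip{\xi_i}{\mu^*-v_i}\\
&+\frac R\lambda\sum_{i<K}\frac{\|\xi_i+\rho_{i-1}\|^2}{\sqrt i}+3R\sum_{i<K}\frac{\|\rho_i\|}{\sqrt i}.
\end{aligned}
\end{equation}

\textit{Concentration.}
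We apply Lemma~\ref{conc} four times, with $x=\iota$. The terms $c_i\ip{\xi_i}{\mu^*-v_i}$ are $4R\varsigma$-subgaussian martingale differences, so part~(a) bounds their sum by $8R\lambda\sqrt K$. Part~(b) bounds the two terms in the second line of \eqref{summed} by $2R\lambda\sqrt K$ and $6R\lambda\sqrt K$. For $t$ in block $k$, the variables $\Phi(\mu^t)-\Phi^*-\Gamma_k$ are martingale differences bounded by $2LR\le GR$. Part~(a) bounds their sum over all $t\le T$ by $2GR\sqrt{T\iota}$.

The total failure probability is at most $(4+2\ee)\ee^{-\iota}<\delta$. When all four bounds hold, $\Gamma_K\ge0$ gives
\[
\sum_{t=1}^T\big(\Phi(\mu^t)-\Phi^*\big)\le B\sum_{k\le K}\Gamma_k+2GR\sqrt{T\iota}
\le64HRB\ln\Big(2+\frac TB\Big)+18BR\lambda\sqrt K+2GR\sqrt{T\iota}.
\]
Finally, $B\lambda\sqrt K\le(6+\theta)G\sqrt{2T\iota}$ and $18\sqrt2+\frac13<26$. This proves \eqref{maineq}.

With the weights \eqref{beta2}, the first term on the right of \eqref{summed} is replaced by $12LR\sum_{k\le K}\sqrt k/(k+2)\le24LR\sqrt K$. Multiplying by $B/T$ gives at most $34LR\sqrt{B/T}$.
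\end{proof}

The following facts are standard. We include a proof to fix the constants.

\begin{lemma}\label{conc}
Let $Z_1,\ldots,Z_n$ be random vectors in a Euclidean space, and let $x>0$.
\begin{itemize}
\item[(a)] Suppose they are martingale differences, each $\varsigma$-subgaussian given the past. Then $\Prob(\|\sum_iZ_i\|\ge2\varsigma\sqrt{nx})\le2\ee^{-x}$, and $\sum_iZ_i$ is $\varsigma\sqrt{12n}$-subgaussian.
\item[(b)] Suppose each is $\varsigma$-subgaussian, with arbitrary dependence, and let $c_i>0$ be constants. With probability at least $1-\ee^{1-x}$, both $\sum_ic_i\|Z_i\|^2\le x\varsigma^2\sum_ic_i$ and $\sum_ic_i\|Z_i\|\le\varsigma\sqrt x\sum_ic_i$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For martingales in a Hilbert space, Pinelis \cite[Thm.~3.1]{Pin} proves that for all $\tau,r>0$,
\[
\Prob\Big(\Big\|\sum_iZ_i\Big\|\ge r\Big)\le2\ee^{-\tau r}\,
\Big\|\prod_i\E_{i-1}\big[\ee^{\tau\|Z_i\|}-\tau\|Z_i\|\big]\Big\|_\infty ,
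\]
where $\E_{i-1}$ conditions on the past. Each factor is at most $\exp(\tau^2\varsigma^2)$. For $\tau\varsigma\le1$, this follows from $\ee^y-y\le\ee^{y^2}$ and Jensen's inequality. For $\tau\varsigma>1$, it follows from $\tau\|Z_i\|\le\tau^2\varsigma^2/2+\|Z_i\|^2/(2\varsigma^2)$. The choice $\tau=r/(2n\varsigma^2)$ gives the tail bound. Integrating it,
\[
\E\exp\Big(\frac{\|\sum_iZ_i\|^2}{12n\varsigma^2}\Big)\le1+\int_0^\infty\frac13\ee^{y/3}\cdot2\ee^{-y}\,dy=2\le\ee .
\]

(b) By convexity, $\E\exp\big(\sum_ic_i\|Z_i\|^2/(\varsigma^2\sum_ic_i)\big)\le\ee$. Markov's inequality gives the first bound, and Cauchy--Schwarz then gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Hlemma}]
We have $q^\gamma(\mu,\nu)\le\Lambda(\mu+\gamma\nu)$ and $\mu+\gamma\nu\in(1+\gamma)\Delta$. The latencies are nonnegative and nondecreasing, so (a) follows. Part~(b) is (a) with $L'=CL$. For polynomials, take $\gamma=1/b$ and $C=(1+1/b)^b\le\ee$.

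For (c), fix $\mu,\nu\in\Delta$ and let $\hat q=q^{1/W}(\mu,\nu)$. We construct one random feasible flow $\tilde\mu$ that reaches the load $\hat q_e$ on each edge with fair probability. Draw $N$ uniformly from $\{0\}\cup\{2^j:0\le j\le\log_2|\mathcal P|\}$, a set with at most $\log_2(4|\mathcal P|)$ elements. Independently, mark each OD pair with probability $1/W$. Unmarked pairs route as in $\mu$. If $N=0$, a marked pair $w$ splits its demand evenly over $\mathcal P_w$. If $N\ge1$, it draws $N$ paths independently with probabilities $(\mu_p+\nu_p)/(2m_w)$ and sends $m_w/N$ along each draw.

Fix an edge $e$. Among the at most $W$ pairs with a path through $e$, let $w$ maximize $m_w\pi_{ew}(\nu)(1-\pi_{ew}(\mu))$. This maximum is at least $\hat q_e-(\Lambda\mu)_e$. With probability at least $1/(\ee W)$, the pair $w$ is the only marked one among these pairs. On that event, $(\Lambda\tilde\mu)_e\ge\hat q_e$ as soon as
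\[
\pi_{ew}(\tilde\mu)\ge y:=\min\{1,\ \pi_{ew}(\mu)+\pi_{ew}(\nu)\}.
\]
If $y\le1/|\mathcal P|$, this holds whenever $N=0$. Otherwise, some possible value of $N$ lies in $(1/(2y),1/y]$. Given that value, each drawn path contains $e$ with probability at least $y/2$. At least one of them does so with probability at least $1-\ee^{-1/4}>\frac15$, and then $\pi_{ew}(\tilde\mu)\ge1/N\ge y$.

Since $5\ee<14$, every edge has $\Prob((\Lambda\tilde\mu)_e\ge\hat q_e)\ge1/C_0$, where $C_0=14W\log_2(4|\mathcal P|)$. Monotonicity and nonnegativity give $0\le\bar l(\hat q)\le C_0\,\E\,\bar l(\Lambda\tilde\mu)$ coordinatewise. Hence
\[
\|\Lambda^\top\bar l(\hat q)\|\le C_0\,\|\E\nabla\Phi(\tilde\mu)\|\le C_0L .
\]
So $L_{1/W}\le C_0L$, and $\sqrt W\,C_0L$ is a rerouting bound.
\end{proof}

\end{document}
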